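# The Exact Price of Dropout in Federated LoRA: From an Error Floor to a Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated LoRA with dropout, devices compute gradients only at sub-adapters from which a fraction $\gamma$ of the rows and columns has been removed. Existing convergence bounds for the full adapter therefore contain an error floor that grows with $\gamma$. We determine when this floor is unavoidable and what it costs to remove it. For analytic losses, which include transformers with smooth activations, signed masks and signed aggregation weights recover the full gradient at every dropout rate $\gamma<1$, down to an accuracy exponentially small in the width. Under the Polyak–Łojasiewicz condition, an $\varepsilon$-stationary adapter is found in $\varepsilon^{-2/\omega^*+o(1)}$ rounds. Here $\omega^*$ is the harmonic measure of a segment in an ellipse, determined by the dropout rate and the region of analyticity. A matching lower bound shows that, with stochastic gradients, no choice of masks, scaling or aggregation achieves a better exponent. Finally, among classes defined by bounds on derivatives, the floor vanishes with the width exactly for the quasi-analytic ones.

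**Index Terms**—Federated learning, low-rank adaptation, dropout, oracle complexity, analytic continuation.

## I. Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen model through updates $\Delta W=BA$ [2]. Federated dropout lowers the load on edge devices by giving each of them only part of the trainable model [3], [4]. Building on LoRA dropout [5], Xie et al. [1] combined the two in FedLoDrop. Their server removes rows of $B$ and columns of $A$, and device $k$ differentiates its loss at the remaining sub-adapter. Latency and energy budgets impose a minimum on its dropout rate $\gamma_k$.

A gradient taken at a sub-adapter is not an unbiased estimate of the gradient at the full adapter. Accordingly, the bound on the average squared gradient norm in [1, Sec. III-D] has a term proportional to the average dropout rate. Although the bound is described there as vanishing, this term does not decay at fixed rates.

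The same difficulty runs through the theory of sub-model training. The guarantees in [6], [7] give convergence to a neighborhood. The analysis in [8] depends on how strongly masking perturbs the gradient. Shulgin and Richtárik [9] showed that independent subnetwork training has an irreducible bias already on quadratics, and [10] takes the mask-averaged loss as the objective instead. Exact corrections for random masking are known in least squares [11]. To our knowledge, no earlier result removes the floor at a fixed dropout rate for a class containing deep networks, or determines the cost of doing so.

This paper asks whether devices that only ever evaluate sub-adapters can train the full adapter, and how fast. The results are as follows.

- **Removal of the Floor.** For analytic losses and every $\gamma<1$, the full gradient can be recovered to accuracy $\varepsilon$ in polynomially many rounds, independently of width and rank. It suffices that the adapter has $C\log(1/\varepsilon)$ rows and columns. This yields convergence for non-convex losses (Theorems 1 and 2).
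- **Optimal Exponent.** Under the Polyak–Łojasiewicz (PL) condition, the optimal number of rounds over all sub-adapter protocols is $\varepsilon^{-2/\omega^*+o(1)}$. The floor that no protocol can remove is exponentially small in the width (Theorems 2 and 3).
- **Necessary and Sufficient Smoothness.** Lipschitz gradients and the PL condition leave a floor of order $\sqrt\gamma$ for every protocol. A class defined by derivative bounds has a vanishing floor if and only if it is quasi-analytic (Theorem 4).
- **Consequence for Resource Allocation.** With heterogeneous data, the exponent is set by the largest dropout rate rather than the average (Section IV).

Several ingredients have precedents. Adding noise and extrapolating it away is the idea behind simulation–extrapolation [12] and zero-noise extrapolation [13]; see [14] for Richardson extrapolation in learning. Fractional exponents in noisy analytic continuation are classical [15], [16], and our scalar weights are the Chebyshev extrapolation studied in [15]. Complex analysis also gives sharp sample-complexity exponents in population recovery [17]. Representing complex weights by probability measures on complex points is known in physics [18]. The main new step is Lemma 3, which reduces high-dimensional discrete masks to one complex variable with exponentially small error and no loss in the exponent.

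## II. Framework of Sub-Adapter Training with Extrapolation

### A. Preliminary: Sub-Adapter Protocols

Collect the trainable rows of all $B$ matrices and columns of all $A$ matrices into $\theta=(\theta_1,\dots,\theta_n)$, with *blocks* $\theta_j\in\mathbb R^r$. For $X\in\mathbb C^n$, write $X\odot\theta=(X_j\theta_j)_j$. On $\mathbb C^{nr}$, $z\cdot z'$ is the bilinear product and $\|z\|$ is the Hermitian norm.

The global loss is $\mathcal L=\sum_{k=1}^K\pi_k\ell_k$, where $\pi_k>0$ is the data share of device $k$. A point is *$\varepsilon$-stationary* if $\|\nabla\mathcal L(\theta)\|\le\varepsilon$. We number the devices so that
$$\gamma:=\gamma_1=\max_k\gamma_k\in(0,1).$$

**Definition 1.** In each round of a *sub-adapter protocol*, the server sends device $k$ a set $S$ of at most $(1-\gamma_k)n$ blocks and a real vector $q$ supported on $S$. The device returns the blocks in $S$ of $\nabla\ell_k(q)+\xi$. Given the past and the current queries, $\xi$ has mean zero and $\mathbb E\|\xi\|^2\le\sigma^2$. The server may choose queries adaptively and at random, and may output any vector after $T$ rounds.

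This is the information pattern of FedLoDrop, with the sub-adapter size imposed as a hard budget. Methods in which devices evaluate the full adapter are outside the model.

### B. The Extrapolation Weights

For $t>0$, let
$$E_t=\{\cos\phi:|\operatorname{Im}\phi|<t\}=\{c\in\mathbb C:|c|^2+|1-c^2|<\cosh 2t\}.\tag{1}$$
This is an open ellipse with foci $\pm1$. The two descriptions agree because $|\cos\phi|^2+|\sin\phi|^2=\cosh(2\operatorname{Im}\phi)$.

**Lemma 1.** For $0<a<1$ and $t>0$, there are $b>t$ and a conformal map $J$ of $E_t$ onto $E_b$ that is real and increasing on the real axis and maps $[-a,a]$ onto $[-1,1]$. Write $J(1)=\cosh\zeta$ with $0<\zeta<b$, and set
$$\omega(a,t)=1-\zeta/b.\tag{2}$$
Then $\omega(a,t)$ is the harmonic measure of $[-a,a]$ in $E_t\setminus[-a,a]$, seen from $1$. It is continuous in $(a,t)$ and strictly increasing in $a$. With $y=\operatorname{arccosh}(1/a)/t$,
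$$1-y\le\omega(a,t)\le\frac1{1+y}.\tag{3}$$

*Proof:* See Appendix A.

Let $\mathsf T_m$ be the Chebyshev polynomials. For an integer $N\ge1$ and $i=1,\dots,N$, define
$$x_i=\cos\frac{(2i-1)\pi}{2N},\qquad c_i=J^{-1}(x_i),\qquad w_i=\frac1N\Big(1+2\sum_{m=1}^{N-1}\mathsf T_m(x_i)\cosh m\zeta\Big),\tag{4}$$
and put $W=\sum_i|w_i|$.

### C. Signed Dropout Masks

Fix $a<\sqrt p<\sqrt{1-\gamma}$. Choose an even integer $d$ so large that $a+a^d\le(1-a^d)\sqrt p$ and $(1-a^d)(1-p)>\gamma$. For $c\in\mathbb C$, define a measure $P_c$ on four real points by
$$P_c(1)=c^d,\qquad P_c(0)=(1-c^d)(1-p),\qquad P_c(\pm p^{-1/2})=\frac{(1-c^d)p\pm(c-c^d)\sqrt p}{2}.\tag{5}$$
It has total mass $1$, first moment $c$ and second moment $1$. For $c\in[-a,a]$, it is a probability law that drops a block with probability greater than $\gamma$. At $c=1$, it leaves the block unchanged.

For an adapter with blocks of equal norm, $c$ is approximately the cosine of the angle between the masked and the full adapter. The budget forces this cosine to be at most $\sqrt{1-\gamma}$. The weights (4) extrapolate it to $1$.

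### D. Procedure and Algorithm

**Algorithm 1** (one round at $\theta\neq0$, with parameters $N$ and $h$).

1. *Mask generation.* Draw $i$ with probability $|w_i|/W$. Set $X_j=1$ on the $h$ blocks of largest norm. On the other blocks, called *light*, draw $X_j\sim P_{c_i}$ independently.
2. *Budget check.* Accept $X$ if it has at most $(1-\gamma)n$ nonzero entries and $\frac12\le\|X\odot\theta\|^2/\|\theta\|^2\le2$. Otherwise return $g=0$.
3. *Local computation.* Send $S=\operatorname{supp}X$ and $q=X\odot\theta$ to every device, and collect the zero-padded replies $g_k$.
4. *Aggregation.* Return $g=W\operatorname{sign}(w_i)\,X\odot\sum_k\pi_kg_k$.

Each device performs one gradient computation on a sub-adapter within its budget. All changes relative to FedLoDrop are made at the server.

## III. Theoretical Analysis

### A. Assumptions

For $0<\kappa<1$, let $\Lambda=(1+\kappa^2)/(1-\kappa^2)$, and define the cone
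$$\mathcal K_\Lambda=\{z:\|\operatorname{Im}z\|<\kappa\|\operatorname{Re}z\|\}=\{z:\|z\|^2<\Lambda\operatorname{Re}(z\cdot z)\}.$$

**Assumption 1** (Analytic Gradient). Each $\ell_k$ is continuously differentiable, and $\nabla\ell_k$ extends holomorphically to
$$\mathcal C=\{z\in\mathcal K_\Lambda:\operatorname{Re}(z\cdot z)<4R^2\},$$
where $\|\nabla\ell_k\|\le M$.

**Assumption 2** (Smoothness and Bounded Weights). $\nabla\mathcal L$ is $\eta$-Lipschitz on $\|\theta\|\le R$. The initial point has $\|\theta^0\|<R$, and $\mathcal L(\theta)>\mathcal L(\theta^0)$ whenever $\|\theta\|=R$.

**Assumption 3** (PL Inequality). On $\|\theta\|\le R$, we have $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$, where $\mu>0$ and $\mathcal L^*$ is the minimum over this ball.

Assumptions 2 and 3 are analogues, in the trainable parameters, of assumptions in [1]. In Assumption 1, $\kappa$ is the relative size of the complex perturbations that the loss tolerates. The exponent of this paper is
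$$\omega^*=\omega\big(\sqrt{1-\gamma},\ \operatorname{artanh}\kappa\big)\in(0,1).\tag{6}$$
In (3), this corresponds to $y=\operatorname{artanh}\sqrt\gamma/\operatorname{artanh}\kappa$. In particular,
$$\omega^*=1-\frac{\sqrt\gamma}{\operatorname{artanh}\kappa}+O(\gamma)\qquad(\gamma\to0).$$

Below, $C$ denotes a positive constant that may change from line to line. It may depend on $\gamma$, $\sigma$, $\pi_1$, the constants in the assumptions and the fixed design choices. It never depends on $n,r,N,h,\theta,\varepsilon$ or $\delta$.

**Lemma 2.** Consider a network with cross-entropy loss and with bounded depth, context length and number of heads, whose embedded inputs have bounded Euclidean norm. Suppose it is built from:

- affine maps of bounded spectral norm and offset, with LoRA terms $BA$;
- matrix products, entrywise products and softmax;
- normalizations $x\mapsto x/\sqrt{\epsilon_0+\alpha\|x\|^2}$, with fixed $\epsilon_0>0$ and $0\le\alpha\le1$;
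- a real-analytic activation vanishing at zero, such as GELU, SiLU or tanh.

Then for every $R$, Assumption 1 holds with $\kappa$ and $M$ independent of width, rank and vocabulary size.

*Proof:* See Appendix B.

### B. Recovering the Full Gradient

Fix $t'<\operatorname{artanh}\kappa$. For $c\in[-a,a]$, draw $X$ as in Algorithm 1 with law $P_c$, and let
$$\bar g(c)=\mathbb E\big[\mathbf 1_{\{X\text{ accepted}\}}\,X\odot\nabla\mathcal L(X\odot\theta)\big].$$
Substituting a complex $c$ directly gives no useful bound, since the total variation of the product measure can grow exponentially in $n$. The next lemma avoids this growth.

**Lemma 3.** Let Assumption 1 hold, $0<\|\theta\|\le R$ and $C\le h\le n/C$. For every real unit vector $u$, there is a holomorphic function $\Phi$ on $E_{t'}$ with $|\Phi|\le C$ and
$$\sup_{c\in[-a,a]}|\Phi(c)-u\cdot\bar g(c)|\le Ce^{-h/C},\qquad|\Phi(1)-u\cdot\nabla\mathcal L(\theta)|\le Ce^{-h/C}.$$

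*Proof:* See Appendix C.

**Theorem 1.** Let Assumption 1 hold and fix $0<\omega'<\omega^*$. Let $\varepsilon,\delta\in(0,\frac12)$, $n\ge C\log(1/\varepsilon)$ and $0<\|\theta\|\le R$. With suitable parameters,
$$C\varepsilon^{-2/\omega'}\log(1/\delta)$$
rounds of Algorithm 1 yield $\hat g$ such that $\|\hat g-\nabla\mathcal L(\theta)\|\le\varepsilon$ with probability at least $1-\delta$.

*Proof:* See Appendix D.

### C. Convergence Analysis

**Theorem 2.** Let Assumptions 1 and 2 hold and fix $0<\omega'<\omega^*$. Let $\varepsilon,\delta\in(0,\frac12)$ and $n\ge C\log(1/\varepsilon)$. There is a sub-adapter protocol that finds an $\varepsilon$-stationary point of $\mathcal L$ with probability at least $1-\delta$ in
$$T\le C\varepsilon^{-2-2/\omega'}\log(1/\delta)$$
rounds. If Assumption 3 also holds, then
$$T\le C\varepsilon^{-2/\omega'}\log(1/\delta)$$
rounds suffice.

*Proof:* See Appendix D.

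### D. Matching Lower Bound

**Theorem 3.** Fix $R=1$, $M=2\sqrt\Lambda+2$, $\eta=\frac32$ and $\mu=\frac12$, and let $n$ and $r$ be arbitrary. Suppose a $T$-round sub-adapter protocol outputs an $\varepsilon$-stationary point with probability at least $\frac23$ on every instance satisfying Assumptions 1–3.

(a) If $\sigma>0$, then for every fixed $\omega''>\omega^*$ and all $\varepsilon\le1/C$,
$$T\ge\varepsilon^{-2/\omega''}/C.$$

(b) Whatever $T$ is, and even if $\sigma=0$, we have $\varepsilon\ge(2\Lambda)^{-n/2}/C$.

Both bounds hold already for strongly convex, real-analytic losses.

*Proof:* See Appendix E.

Thus, for $\sigma>0$, the optimal number of rounds on this class is
$$T^*(\varepsilon)=\varepsilon^{-2/\omega^*+o(1)}\qquad\text{as }\varepsilon\to0\text{ with }n/\log(1/\varepsilon)\to\infty.\tag{7}$$
In this range, the optimality gap decays as $T^{-\omega^*+o(1)}$, compared with $T^{-1}$ without dropout. The smallest attainable gradient norm is $e^{-\Theta(n)}$ in the worst case.

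**Remark 1.** The upper bounds allow both LoRA factors to be trained. The hard losses are general functions of the trainable parameters. They are functions of $\Delta W$ in the frozen-$A$ variant [19]: if $A$ has orthonormal rows and only $B$ is trained and masked, then $\theta=B=\Delta WA^\top$.

### E. How Much Smoothness Is Needed

Let $(M_j)_{j\ge1}$ be positive, with $M_j/M_{j+1}$ nonincreasing. Let $\mathcal F$ consist of the instances satisfying Assumption 2, for a fixed $R$ and $\eta=M_2$, whose losses are smooth and obey
$$\|\nabla\ell_k(0)\|\le M_1,\qquad\sup_\theta\|D^j\ell_k(\theta)\|\le M_j\quad(j\ge2)$$
in operator norm.

**Theorem 4.** Fix any $\gamma\in(0,1)$.

(a) Suppose $\sum_jM_j/M_{j+1}=\infty$. For all $\varepsilon,\delta>0$ there are $T$ and $n_0$ such that, for every $n\ge n_0$, some $T$-round protocol finds an $\varepsilon$-stationary point with probability at least $1-\delta$ on all of $\mathcal F$.

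(b) Suppose $\sum_jM_j/M_{j+1}<\infty$. There is $\varepsilon_0>0$, independent of $n$ and $T$, such that every protocol fails with probability at least $\frac12$ to find an $\varepsilon_0$-stationary point of some strongly convex instance in $\mathcal F$. This holds even if $\sigma=0$.

*Proof:* See Appendix F.

**Remark 2.** Under Assumptions 2 and 3 alone, with $\mu=\eta/3$, the construction for (b) gives $\varepsilon_0\ge c_0\pi_1\eta R\sqrt\gamma$ for an absolute constant $c_0>0$. These assumptions therefore cannot yield a vanishing bound for any sub-adapter protocol.

## IV. Consequences for Edge Implementation

Suppose the dropout rates are held fixed across rounds. By Lemma 1, $\omega^*$ is strictly decreasing in $\max_k\gamma_k$, and it does not depend on the other rates. The allocation with the best worst-case exponent in (7) therefore solves
$$\max\ \min_k\,(1-\gamma_k)\quad\text{subject to the latency, energy and subcarrier constraints of [1].}$$
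For a fixed subcarrier assignment, these are the linear constraints of Problem $\mathscr P_2$ in [1], so this is a linear program.

The conclusion reverses if all devices have the same loss. The exponent is then determined by $\min_k\gamma_k$, provided this is positive. For the upper bound, query only the best device. For the lower bound, give every device the perturbed loss of Appendix E with $a=\sqrt{1-\min_k\gamma_k}$, which multiplies the information per round by at most $K$.

The results also separate the two roles of dropout. Since the server recovers $\nabla\mathcal L$, it can add the gradient of an explicit regularizer of its choice. The amount of regularization then no longer depends on the channel.

## V. Conclusion

For analytic losses, dropout changes the convergence exponent and leaves only an exponentially small floor. We identified the optimal exponent under the PL condition and showed that quasi-analyticity is the exact boundary for a vanishing floor.

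Three limitations remain. We have not matched the bound without the PL condition. The lower bound on the exponent uses gradient noise, so exact gradients may permit a better rate. Finally, Lemma 2 may give a very small $\kappa$ for deep networks or large input norms, and we have not tested the method experimentally.

## Appendix A: Proof of Lemma 1

Let $\varphi_t$ be the Riemann map of $E_t$ onto the unit disc with $\varphi_t(0)=0$ and $\varphi_t'(0)>0$. By symmetry, it is odd, and it is real and increasing on the real axis. By Carathéodory's kernel theorem, it and its inverse depend continuously on $t$.

The Schwarz lemma shows that $b\mapsto\varphi_b(1)$ is strictly decreasing and at most $1/\sinh b$. Hence there is a unique $b>t$ with $\varphi_b(1)=\varphi_t(a)$. Take $J=\varphi_b^{-1}\circ\varphi_t$. Continuity of $\omega$ follows.

The function $H(c)=|\operatorname{Im}\arccos J(c)|/b$ is harmonic off $[-a,a]$, vanishes on that segment, and tends to $1$ at $\partial E_t$. Since $H(1)=\zeta/b$, (2) is the stated harmonic measure. Strict monotonicity in $a$ follows from the strong maximum principle.

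Let $V_a(c)=|\operatorname{Im}\arccos(c/a)|$. The difference $V_a-V_1$ is bounded and harmonic off $[-1,1]$, and takes values in $[0,V_a(1)]$ on that segment. Thus $t\le V_a\le t+V_a(1)$ on $\partial E_t$. The maximum principle gives
$$\frac{V_a}{t+V_a(1)}\le H\le\frac{V_a}{t}.$$
Evaluating at $1$, where $V_a(1)=yt$, proves (3). ∎

## Appendix B: Proof of Lemma 2

Call a real map $F$ *tame* if, for each radius $R'$, there are dimension-independent $\rho,C>0$ with the following property: $\|F(0)\|\le C$, and $F$ extends holomorphically, with $\|DF\|\le C$, to the complex $\rho$-neighborhood of the real ball of radius $R'$. Matrices carry the Frobenius norm.

For $\rho'\le\rho$, such an $F$ maps the $\rho'$-neighborhood of that ball into the $C\rho'$-neighborhood of the real ball of radius $C(R'+1)$. Hence compositions and tuples of boundedly many tame maps are tame.

The affine maps and products in the statement are tame. The activation is tame because every coordinate stays in a small neighborhood of $[-R',R']$. The normalization is tame because $\operatorname{Re}(\epsilon_0+\alpha z\cdot z)\ge\epsilon_0-\rho^2$.

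If $\|\operatorname{Im}z\|<\pi/4$, then $\operatorname{Re}\sum_ie^{z_i}\ge2^{-1/2}\sum_i|e^{z_i}|$. So $s=\operatorname{softmax}(z)$ has $\|s\|_1\le\sqrt2$, and its Jacobian $\operatorname{diag}(s)-ss^\top$ is bounded. The same inequality shows that cross-entropy, minus its value at zero, is tame.

Each $\ell_k$ is therefore tame up to an additive constant. Take $R'=3R$ and $\kappa=\min\{1/2,\rho/(3R)\}$. Every $z\in\mathcal C$ then has $\|\operatorname{Re}z\|<3R$ and $\|\operatorname{Im}z\|<\rho$. ∎

## Appendix C: Proof of Lemma 3

### A. Replacing $P_c$ by a Probability Measure

Let $\Lambda'=\cosh2t'$, so that $\Lambda'<\Lambda$. We construct constants $\Gamma\ge p^{-1/2}$ and $\Lambda_1\in(1,\Lambda)$, and probability measures $\nu_c$ on $\{|z|\le\Gamma\}$ for $c\in\overline{E_{t'}}$, such that
$$\int z^m\,d\nu_c=\int z^m\,dP_c\quad(m\ge0),\qquad\int|z|^2\,d\nu_c\le\Lambda_1.\tag{8}$$
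Moreover, $c\mapsto\nu_c$ will be $C^1$ in total variation, as a function of two real variables.

Put $\alpha=\Gamma^{-5/2}$. Cover $\overline{E_{t'}}$ by finitely many open discs of radius $\alpha$ with centers $o_l\in\overline{E_{t'}}$, and take a subordinate smooth partition of unity $(\psi_l)$. The uniform law on the two points $o_l\pm\sqrt{1-o_l^2}$ has first moment $o_l$ and second moment $1$. Its absolute second moment is $|o_l|^2+|1-o_l^2|\le\Lambda'$, by (1). Let $\nu_c^0$ be the mixture of these laws with weights $\psi_l(c)$, and define
$$f_m(c)=\int z^m\,dP_c-(1-\alpha)\int z^m\,d\nu^0_c .$$
Then $|f_1|\le(1+\sqrt\Lambda)\alpha$ and $f_2=\alpha$. Also, $|f_m|\le C_1^m$ for $m\ge3$, with $C_1$ independent of $\Gamma$. For large $\Gamma$, it follows that
$$2\sum_{m\ge1}|f_m|\Gamma^{-m}\le\frac{2(1+\sqrt\Lambda)\alpha}{\Gamma}+\frac{2\alpha}{\Gamma^2}+\frac{4C_1^3}{\Gamma^3}\le\alpha.$$
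So $\alpha+2\operatorname{Re}\sum_{m\ge1}f_m(c)z^{-m}$ is a nonnegative density with respect to the uniform law on $|z|=\Gamma$. It has mass $\alpha$ and $m$-th moment $f_m(c)$ for each $m\ge1$.

Let $\nu_c$ be this measure plus $(1-\alpha)\nu^0_c$. Then (8) holds with $\Lambda_1=\Lambda'+\Gamma^{-1/2}$, which is less than $\Lambda$ for large $\Gamma$. The series and its first derivatives in $c$ converge uniformly, which gives the $C^1$ dependence. We now fix $\Gamma$.

Call a complex measure on the disc *null* if it annihilates $z^m$ for all $m\ge0$. By (8), $\nu_c-P_c$ is null. The moments of $P_c$ are polynomials in $c$, so $\partial\nu_c/\partial\bar c$ is also null. Both have total variation at most $C$.

### B. Localization

Let $\lambda_j=\|\theta_j\|^2/\|\theta\|^2$. Light blocks have $\lambda_j\le1/h$. Consider $X\in\mathbb C^n$ with $|X_j|\le\Gamma$ on light blocks and $X_j=1$ elsewhere, and put
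$$\Delta(X)=\max\Big\{\sum_j\lambda_j|X_j|^2-\Lambda_1,\ \Big|\sum_j\lambda_j\operatorname{Re}(X_j^2)-1\Big|\Big\}.$$
Fix $0<\varrho\le1/10$ with $\Lambda_1+5\varrho<\Lambda(1-5\varrho)$. If $\Delta(X)\le5\varrho$, then $X\odot\theta\in\mathcal C$. Near every such $X$, the function
$$Q(X)=u\cdot\big(X\odot\nabla\mathcal L(X\odot\theta)\big)\tag{9}$$
is holomorphic, and $|Q(X)|\le\Gamma M$.

Let $\chi(X)$ equal $1$ when $\Delta\le2\varrho$, equal $0$ when $\Delta\ge3\varrho$, and be linear in $\Delta$ in between. Set $\hat Q=\chi Q$, extended by zero. Changing one light coordinate $X_j$ changes $\Delta$ by at most $2\Gamma^2\lambda_j$, which is at most $\varrho/2$ for $h\ge C$.

Call a probability law on the disc *admissible* if $\int z^2=1$ and $\int|z|^2\le\Lambda_1$. Each $\nu_c$ is admissible, and so is $P_c$ for $c\in[-a,a]\cup\{1\}$. Since $\sum_{j\text{ light}}\lambda_j^2\le1/h$, Hoeffding's inequality gives, for independent admissible light coordinates,
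$$\Pr\{\Delta(X)>\varrho/2\}\le3\exp\big(-\varrho^2h/(8\Gamma^4)\big).\tag{10}$$

### C. Integration Against a Null Measure

Let $\nu'$ be null and let $j$ be light. Fix the other coordinates, and let $X^{(j)}$ be $X$ with $X_j$ set to zero. There are three cases.

- If $\Delta(X^{(j)})\le\varrho$, then $\chi=1$ for all $|X_j|\le\Gamma$. The Taylor series of $Q$ in $X_j$ converges uniformly on the closed disc, so $\int\hat Q\,d\nu'(X_j)=0$.
- If $\Delta(X^{(j)})\ge4\varrho$, then $\hat Q=0$ on the disc.
- Otherwise $\Delta\le5\varrho$ on the disc, so again $\int Q\,d\nu'=0$. Hence
$$\Big|\int\hat Q\,d\nu'\Big|=\Big|\int\big(\chi-\chi(X^{(j)})\big)Q\,d\nu'\Big|\le C\lambda_j\|\nu'\|.$$

Now draw the other light coordinates independently from admissible laws. In the third case, $\Delta>\varrho/2$ for every value of $X_j$, so (10) bounds its probability. Therefore
$$\mathbb E\Big|\int\hat Q\,d\nu'(X_j)\Big|\le C\lambda_j\|\nu'\|e^{-h/C}.\tag{11}$$
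Because $\sum_j\lambda_j=1$, summing (11) over $j$ introduces no dependence on $n$.

### D. The Holomorphic Extension

Let $\tilde\Phi(c)=\mathbb E\hat Q(X)$, with independent light coordinates of law $\nu_c$. This function is $C^1$ and bounded by $\Gamma M$. By the product rule, $\partial\tilde\Phi/\partial\bar c$ is a sum over light $j$ of integrals in which the $j$-th law is replaced by $\partial\nu_c/\partial\bar c$. So (11) gives $|\partial\tilde\Phi/\partial\bar c|\le Ce^{-h/C}$.

By the Cauchy–Pompeiu formula, the holomorphic function
$$\Phi(c)=\frac1{2\pi i}\oint_{\partial E_{t'}}\frac{\tilde\Phi(z)}{z-c}\,dz$$
satisfies, for all $c\in E_{t'}$,
$$|\Phi(c)-\tilde\Phi(c)|\le\frac1\pi\iint_{E_{t'}}\frac{|\partial\tilde\Phi/\partial\bar z|}{|z-c|}\,dA(z)\le Ce^{-h/C}.$$

For $c\in[-a,a]\cup\{1\}$, replace $\nu_c$ by $P_c$ one coordinate at a time. By (11),
$$|\tilde\Phi(c)-\mathbb E_{P_c}\hat Q|\le Ce^{-h/C}.$$
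At $c=1$, the mask is all ones and $\Delta=0$, so $\mathbb E_{P_1}\hat Q=u\cdot\nabla\mathcal L(\theta)$.

For $c\in[-a,a]$, the bounded variables $\hat Q$ and $\mathbf 1_{\{X\text{ accepted}\}}Q$ agree unless $\Delta>2\varrho$ or the mask exceeds the size budget. The first event is controlled by (10). For the second, there is a constant $\epsilon_1>0$ with $P_c(0)\ge\gamma+2\epsilon_1$ on $[-a,a]$. When $h\le\epsilon_1n$, Hoeffding's inequality bounds its probability by $e^{-2\epsilon_1^2n}$. Hence $|\mathbb E_{P_c}\hat Q-u\cdot\bar g(c)|\le Ce^{-h/C}$. ∎

## Appendix D: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

By continuity, choose $a<\sqrt{1-\gamma}$ and $t'<\operatorname{artanh}\kappa$ with $\omega(a,t')>\omega'$. Use the corresponding $J,b,\zeta$ in (4).

Discrete orthogonality of the Chebyshev polynomials gives $\sum_iw_i\mathsf T_m(x_i)=\cosh m\zeta$ for $m<N$. Also, (4) gives $W\le Ce^{N\zeta}$. For $\Phi$ as in Lemma 3, the function $\Phi\circ J^{-1}$ is bounded and holomorphic on $E_b$, so its $m$-th Chebyshev coefficient has modulus at most $Ce^{-mb}$. Thus
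$$\Big|\Phi(1)-\sum_iw_i\Phi(c_i)\Big|\le C\sum_{m\ge N}e^{-mb}(\cosh m\zeta+W)\le Ce^{-N(b-\zeta)}.$$

The output of Algorithm 1 has mean $\sum_iw_i\bar g(c_i)$. Take $h$ to be a large constant multiple of $N$, so that the errors in Lemma 3 are at most $Ce^{-Nb}$. Since $u$ is arbitrary,
$$\|\mathbb Eg-\nabla\mathcal L(\theta)\|\le Ce^{-N(b-\zeta)},\qquad\mathbb E\|g\|^2\le\frac{2W^2(M^2+\sigma^2)}p\le Ce^{2N\zeta}.$$
These bounds hold conditionally on earlier rounds.

Choose the least $N$ for which the first bound is at most $\varepsilon/6$. Then $h\le C\log(1/\varepsilon)$, so the hypothesis on $n$ allows Lemma 3 to be applied. Average
$$Ce^{2N\zeta}\varepsilon^{-2}\le C\varepsilon^{-2b/(b-\zeta)}\le C\varepsilon^{-2/\omega'}$$
rounds. By Chebyshev's inequality, the average is within $\varepsilon/3$ of $\nabla\mathcal L(\theta)$ with conditional probability at least $\frac34$.

Finally, we use the confidence amplification of [20]. Form $C\log(1/\delta)$ such averages. By Azuma's inequality, more than half are within $\varepsilon/3$ of the gradient with probability at least $1-\delta$. On that event, some average is within $2\varepsilon/3$ of more than half of the averages, and any such average is within $\varepsilon$ of the gradient. ∎

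### B. Proof of Theorem 2

At the current point, compute $\hat g$ with accuracy $\varepsilon/4$. If the point is zero, estimate with accuracy $\varepsilon/8$ at a nonzero point of the ball within distance $\varepsilon/(8\eta)$. Stop if $\|\hat g\|\le3\varepsilon/4$, and otherwise move to $\theta-\hat g/\eta$.

Suppose all estimates are accurate. A stopping point is then $\varepsilon$-stationary. At any other point, $\|\hat g-\nabla\mathcal L\|\le\|\hat g\|/3$. For $0\le s\le1/\eta$, as long as the segment stays in the ball,
$$\mathcal L(\theta-s\hat g)\le\mathcal L(\theta)-\tfrac23s\|\hat g\|^2+\tfrac\eta2s^2\|\hat g\|^2\le\mathcal L(\theta)-\tfrac s6\|\hat g\|^2.$$
By Assumption 2, the segment therefore never reaches the boundary. Each step lowers $\mathcal L$ by at least
$$\frac{3}{32\eta}\max\{\varepsilon^2,\|\nabla\mathcal L(\theta)\|^2\}.$$

Since $\mathcal L$ varies by at most $2MR$ on the ball, there are at most $C\varepsilon^{-2}$ steps. Under Assumption 3, each step also multiplies $\mathcal L-\mathcal L^*$ by at most $1-3\mu/(16\eta)$. A step requires this gap to be at least $3\varepsilon^2/(32\eta)$, so there are then at most $C\log(1/\varepsilon)$ steps.

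Cap the number of steps accordingly, and abort if an iterate leaves the ball. Apply Theorem 1 with a union bound over the steps. Using an exponent strictly between $\omega'$ and $\omega^*$ absorbs the factors of $\log(1/\varepsilon)$. ∎

## Appendix E: Proof of Theorem 3

### A. Two Instances

Let $v$ be a real unit vector whose blocks all have norm $n^{-1/2}$, and put $\theta^0=Rv/2$. Every query $q$ to device 1 satisfies
$$|v\cdot q|\le\sqrt{1-\gamma}\,\|q\|,\qquad\|q-\theta^0\|\ge\sqrt\gamma R/2.\tag{12}$$
Suppose $G$ is smooth and $\beta,\mu_0>0$ satisfy
$$\beta|G|\le\mu_0R^2/20,\qquad\beta\|\nabla^2G\|\le\mu_0/2\tag{13}$$
on $\mathbb R^{nr}$. Give every device the loss $\frac{\mu_0}2\|\theta-\theta^0\|^2$, and add $\pm\beta G$ to that of device 1.

The resulting losses $\mathcal L^\pm$ have Hessian eigenvalues in $[\mu_0/2,3\mu_0/2]$. On $\|\theta\|=R$ they are at least $\mu_0R^2(\frac18-\frac1{20})>\mathcal L^\pm(\theta^0)$. So Assumptions 2 and 3 hold with $\eta=3\mu_0/2$ and $\mu=\mu_0/2$.

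If $\theta$ is $\varepsilon$-stationary for both, adding and subtracting the gradients gives $\mu_0\|\theta-\theta^0\|\le\varepsilon$ and $\pi_1\beta\|\nabla G(\theta)\|\le\varepsilon$. By (13), there is thus no common $\varepsilon$-stationary point when
$$\pi_1\beta\|\nabla G(\theta^0)\|>2\varepsilon.\tag{14}$$
In the rest of this appendix, $R=\mu_0=1$.

### B. Proof of (a)

Let $a=\sqrt{1-\gamma}$. Choose $t''>\operatorname{artanh}\kappa$ with $\omega(a,t'')<\omega''$. Take the corresponding $J,b,\zeta$, and put $\Lambda''=\cosh2t''>\Lambda$.

The function $f(c)=e^{-Nb}\mathsf T_N(J(c))$ is bounded by $1$ on $E_{t''}$. Since $|\mathsf T_N|\le1$ and $|\mathsf T_N'|\le N^2$ on $[-1,1]$,
$$|f|+|f'|\le CN^2e^{-Nb}\ \text{ on }[-a,a],\qquad f(1)\ge\tfrac12e^{-N(b-\zeta)}.\tag{15}$$
For $\tau>0$, define
$$c(z)=\frac{v\cdot z}{\sqrt{z\cdot z+\tau}},\qquad G(z)=\frac{z\cdot z}{1+z\cdot z}\,f(c(z)),$$
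using the principal square root. This $G$ is real-analytic on $\mathbb R^{nr}$.

*Regularity.* Write $z_\perp=z-(v\cdot z)v$. For $z\in\mathcal K_{\Lambda''}$,
$$|c(z)|^2+|1-c(z)^2|=\frac{|v\cdot z|^2+|z_\perp\cdot z_\perp+\tau|}{|z\cdot z+\tau|}\le\frac{\|z\|^2+\tau}{\operatorname{Re}(z\cdot z)+\tau}<\Lambda''.$$
By (1), $G$ is therefore holomorphic on $\mathcal K_{\Lambda''}$, with $|G(z)|\le\min\{1,\|z\|^2\}$.

For $z\in\mathcal K_\Lambda$, the complex ball of radius $\|z\|/C$ about $z$ lies in $\mathcal K_{\Lambda''}$. Cauchy's estimates then give $\|\nabla G\|\le C$ and $\|\nabla^2G\|\le C$ on $\mathcal K_\Lambda$, uniformly in $\tau$. By continuity, the bounds also hold at the origin. A small constant $\beta$ thus ensures both (13) and Assumption 1 with $M=2\sqrt\Lambda+2$.

*Separation.* As $\tau\to0$, we have $v\cdot\nabla G(\theta^0)\to\frac{16}{25}f(1)$. So we may fix $\tau$ with $\|\nabla G(\theta^0)\|\ge\frac14e^{-N(b-\zeta)}$. Let $N$ be the largest integer with $\frac14\pi_1\beta e^{-N(b-\zeta)}>2\varepsilon$. Then (14) holds. Moreover, $1\le N\le C\log(1/\varepsilon)$ and $e^{N(b-\zeta)}\ge1/(C\varepsilon)$.

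*Indistinguishability.* For a nonzero query $q$ to device 1, (12) gives $c(q)\in[-a,a]$. Also $\|\nabla c(q)\|\le2/\|q\|$. Hence (15) gives
$$\|\nabla G(q)\|\le CN^2e^{-Nb},$$
and this holds trivially at $q=0$.

The vector $\nabla G(q)$ lies in $\operatorname{span}(v,q)$. Let the noise of device 1 be Gaussian on this span, with variance $\sigma^2/2$ per direction, and let the other devices be noiseless. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $CTN^4e^{-2Nb}$.

Success on both instances requires total variation distance at least $\frac13$. Pinsker's inequality now yields
$$T\ge\frac{e^{2Nb}}{CN^4}\ge\frac{\varepsilon^{-2/\omega(a,t'')}}{C\log^4(1/\varepsilon)}\ge\frac{\varepsilon^{-2/\omega''}}C.$$

### C. Proof of (b)

Use instead
$$G(z)=(2\Lambda)^{-n/2}\,\frac{z\cdot z}{1+z\cdot z}\prod_{j=1}^n\frac{n\,v_j\cdot z_j}{\sqrt{z\cdot z+\tau}}.$$
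By the arithmetic–geometric mean inequality, $\prod_j|n\,v_j\cdot z_j|\le\|z\|^n$. So $|G|\le\min\{1,\|z\|^2\}$ on $\mathcal K_{2\Lambda}$, and the regularity argument above applies. For small $\tau$, we have $\|\nabla G(\theta^0)\|\ge\frac12(2\Lambda)^{-n/2}$.

This $G$ vanishes on every vector with a zero block. It therefore contributes nothing to the blocks reported by device 1, and the two noiseless transcripts have the same law. Success on both instances is impossible when (14) holds, which proves (b). ∎

## Appendix F: Proof of Theorem 4

### A. Proof of (a)

Fix $p<1-\gamma$, and put $s_-=\sqrt{1/p-1}$ and $s_+=s_-+1$. Leave the $h=\lfloor\sqrt n\rfloor$ largest blocks unchanged. For $s\in[s_-,s_+]$, apply ordinary rescaled dropout to the light blocks: $X_j=1+s^2$ with probability $1/(1+s^2)$, and $X_j=0$ otherwise.

Compare this mask with $Y_j=1\pm s$, using independent uniform signs. The two have the same first two moments. For $Q$ as in (9) and bounded multipliers,
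$$|\partial_j^3Q|\le C(\|\theta_j\|^3+\|u_j\|\|\theta_j\|^2).$$
These bounds sum to at most $C/\sqrt h$ over the light blocks. Replacing one coordinate at a time and using Taylor's formula gives
$$|\mathbb EQ(X)-F(s)|\le C/\sqrt h,\qquad F(s):=\mathbb EQ(Y).$$

We have $F(0)=u\cdot\nabla\mathcal L(\theta)$. Leibniz's rule gives $|F^{(j)}|\le C^{j+1}M_{j+1}$ on $[0,s_+]$ for all $j\ge0$. Let $\mathcal H$ be the set of real functions obeying these bounds. It is convex and symmetric, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. Since $(M_j)$ is log-convex and $\sum_jM_j/M_{j+1}=\infty$, the Denjoy–Carleman theorem [21, Thm. 1.3.8] states that a member of $\mathcal H$ vanishing on a subinterval is identically zero.

Given $\varepsilon'>0$, there are therefore finitely many $s_i\in[s_-,s_+]$ and $W<\infty$ such that
$$|F(0)|\le\varepsilon'+W\max_i|F(s_i)|\qquad\text{for all }F\in\mathcal H.$$
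Otherwise, letting the nodes become dense and $W\to\infty$, compactness would give a member that vanishes on $[s_-,s_+]$ but not at $0$. The minimax theorem and symmetry then provide weights with $\sum_i|w_i|\le W$ and
$$\Big|F(0)-\sum_iw_iF(s_i)\Big|\le\varepsilon'\qquad\text{for all }F\in\mathcal H.$$

Use these masks and weights in Algorithm 1, rejecting only masks that exceed the size budget. The bias is at most $\varepsilon'+CW(h^{-1/2}+e^{-n/C})$, which is at most $2\varepsilon'$ for large $n$. The second moment is at most $CW^2$. The averaging and descent arguments of Appendix D complete the proof.

### B. Proof of (b)

Since $M_j/M_{j+1}$ is nonincreasing and summable, there is a positive, nonincreasing, summable sequence $(a_j)_{j\ge0}$ with $a_{j+1}M_{j+1}/M_j\to\infty$. Put $m_j=(a_0\cdots a_j)^{-1}$. Then $C^jm_j/M_j$ is bounded in $j$ for every fixed $C$.

By [21, Thm. 1.3.5], there is a nonzero, compactly supported smooth function whose $j$-th derivative is bounded by $2^jm_j$. After translation and scaling, we obtain $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $|\psi^{(j)}|\le C^{j+1}m_j$. With $\rho=\sqrt\gamma R/4$, define
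$$G(\theta)=\big(v\cdot(\theta-\theta^0)\big)\,\psi\big(\|\theta-\theta^0\|^2/\rho^2\big).$$

Along a unit-speed line, the argument $y$ of $\psi$ is quadratic, so
$$(\psi\circ y)^{(j)}=\sum_{l\le j/2}\frac{j!}{l!\,(j-2l)!}\,\psi^{(j-l)}(y)\,(y')^{j-2l}\,(y''/2)^l.$$
On the support, $|y'|\le2/\rho$ and $y''=2/\rho^2$. The combinatorial coefficient is at most $4^jl!$. Since $a_i\le C/i$ for $i\ge1$, we also have $l!\,m_{j-l}\le C^jm_j$. Leibniz's rule and polarization now give $\|D^jG\|\le C^{j+1}m_j$, independently of the dimension.

Choose $\mu_0$, and then $\beta$, as sufficiently small constants. The two instances of Appendix E-A then satisfy (13) and belong to $\mathcal F$. By (12), $G$ vanishes near every query to device 1, so their transcripts have the same law. Since $\nabla G(\theta^0)=v$, (14) holds for $\varepsilon_0=\pi_1\beta/3$. The protocol thus fails on one of the two instances with probability at least $\frac12$.

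For Remark 2, take any fixed smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Then $|G|=O(\rho)$ and $\|\nabla^2G\|=O(1/\rho)$, with absolute constants. Condition (13) therefore allows $\beta$ of order $\mu_0R\sqrt\gamma$. ∎
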